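# AUDIT SIZE AND PATHWIDTH UNDER OBSERVATION TRIGGERS WITH SHARED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Follow-up measurement can repair nonignorable missingness. Without assumptions on the historical mask, however, a loss with a full-order interaction requires recovering entire records. We determine, within a factor of two, how many values must be recovered per record when the possible inputs of each historical trigger are known. The triggers are otherwise unknown. They may censor their own values and share hidden noise that is conditionally independent of the readings. Complete records have positive probability, and identification is required for all data laws on all finite alphabets.

We assign each loss a width $w$ and prove that the smallest identifying audit size lies between $w/2$ and $w$. Both constants are attained. For a loss with a full-order interaction, $w$ is within one of the directed pathwidth of the trigger graph. Triggers that read their own and adjacent sensors then require exactly two values on a line and exactly $b+1$ on a $b\times b$ grid. Among full-support laws, a different parameter, computable by maximum flow, gives the audit size for identifying the data law within the same factor. The two requirements can be far apart. On bounded-degree expanders with binary readings, bounded audits identify every full-support law, while uniformly consistent risk estimation can require audits of linear size.

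## 1 INTRODUCTION

Evaluating a predictor under a new observation policy can require values that the old policy did not record. Anonymous (2027) studies passive audits that recover some of these values. When historical missingness is unrestricted, each nonzero interaction of the deployment loss must be observed on a single record. That paper exhibits logistic deployment rules whose loss has an interaction among all coordinates, and notes that structural restrictions may lower the requirement. We ask how far they lower it when the investigator knows only which values each trigger can read.

Consider $d$ sensors on a line. Each decides whether to transmit using its own reading, its neighbors' readings, and an unrecorded power state common to the array. The power state is independent of the readings, which may be arbitrarily dependent among themselves. Suppose that complete transmission is always possible. On each record, recover the first missing value and its right-hand neighbor. These two values identify the joint law of all $d$ readings, and hence the risk under every specified deployment policy. If the sensors form a square grid instead, no audit of $\sqrt d$ values per record has this guarantee.

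We explain the difference by replacing the order of an interaction with its *width* in the trigger graph. The main theorem shows that width determines the necessary audit size within a sharp factor of two, for every graph and every loss. The model allows arbitrary shared trigger noise that is conditionally independent of the readings. It requires a positive probability of a complete record and takes the worst case over finite reading alphabets.

The main work is the lower bound. Below half the width, we construct two systems with identical audited data in which the relevant interaction has means close to $+1$ and $-1$. The same construction handles the customary assumption that the data law has full support. That assumption can reduce the identifying audit size from linear to constant, but it does not remove the obstruction to uniformly consistent estimation.

**Position relative to prior work.** Double sampling recovers all missing information on selected records (Levis et al., 2024). Auxiliary margins identify certain additive missingness models (Sadinle & Reiter, 2019). Graphical missing-data theory asks what is identified without follow-up. It provides recovery procedures for the data law (Mohan et al., 2013; Bhattacharya et al., 2019; Guo & Nabi, 2026) and a complete criterion for the joint law of data and masks (Nabi et al., 2020). We measure how much follow-up a given risk needs, while allowing the mask mechanism to remain unidentified. The proofs use graph searching and secret sharing. Appendix A separates the borrowed ingredients from the new ones.

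## 2 A TRIGGER MODEL WITH CAPPED AUDITS

Records are independent and identically distributed. A finite context $H$ and a finite outcome $Y$ are always recorded. Sensor $i\in[d]$ has a reading $Z_i$ in a finite alphabet. A known function of that reading gives a binary feature $X_i\in\{-1,1\}$. The law of $(H,Y,Z)$ is unrestricted.

The historical mask $M\subseteq[d]$ lists the recorded readings. Its indicators $M_i=\mathbf 1\{i\in M\}$ satisfy

$$
M_i=f_i(Z_{N_i},M_{D_i},H,Y,U),\qquad U\perp Z\mid(H,Y). \tag{1}
$$

The sets $N_i\subseteq[d]$ and $D_i\subseteq\{1,\dots,i-1\}$ are known, and $i\in N_i$ is allowed. The functions $f_i$ and the law of $U$ are unknown. Thus the indicators follow any missing-data directed acyclic graph, together with a common hidden cause. Each model satisfies *overlap*: for some $\delta>0$, mechanism (1) produces $M=[d]$ with probability at least $\delta$ at every $(h,y,z)$.

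For $T\subseteq[d]$, let $\operatorname{an}(T)$ be the smallest superset of $T$ that contains $D_i$ whenever it contains $i$. The readings that can affect the indicators in $T$ are

$$
\Gamma(T)=\bigcup_{i\in\operatorname{an}(T)}N_i .
$$

The map $\Gamma$ preserves unions. The propensity $r_T=\mathbb P(M\supseteq T\mid H,Y,Z)$ depends on $Z$ only through $Z_{\Gamma(T)}$. The *trigger graph* $G$ has an arc $j\to i$ when $j\in\Gamma(\{i\})$. We then call $i$ a *reader* of $j$.

A *$k$-audit design* reveals at most $k$ additional readings on each record. Two models on the same alphabets, with the same feature maps, are *$k$-equivalent* if they agree on all probabilities

$$
\mathbb P(H=h,\ Y=y,\ M=m,\ Z_{m\cup A}=z_{m\cup A}),\qquad |A|\le k. \tag{2}
$$

Randomizing over all audits of size at most $k$ identifies (2). Conversely, the probability of any audit transcript is a product of known design factors and terms of the form (2). Equivalent models therefore remain indistinguishable under designs that adapt within records, across records, or to outcomes.

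A specified predictor and deployment policy induce a loss $g$ and a risk $R$,

$$
g(h,x,y)=\sum_{S\subseteq[d]}\alpha_{h,y,S}\,\chi_S(x),\qquad \chi_S(x)=\prod_{i\in S}x_i,\qquad R=\mathbb E\,g(H,X,Y).
$$

We allow any real $g$, so differences between predictors are included. The set $S$ is an *interaction* of $g$ if some $\alpha_{h,y,S}$ is nonzero. The loss has *full order* if $[d]$ is an interaction. Its *audit size* $k(g)$ is the least $k$ such that $k$-equivalent models have the same risk, for all finite alphabets and feature maps.

## 3 INTERACTION WIDTH AND AUDIT SIZE

Let $I(W)=\{i:\Gamma(\{i\})\subseteq W\}$ be the set of sensors whose trigger inputs lie in $W$. A *sweep* of $S$ is a chain

$$
\emptyset=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_\ell,\qquad S\subseteq W_\ell .
$$

Its width is $\max_s|W_s\setminus I(W_{s-1})|$, with value zero if $\ell=0$. Let $w(S)$ be the least width of a sweep of $S$. Let $w(g)$ be the largest $w(S)$ over the interactions of $g$, with $w(0)=0$. A one-step sweep shows that $w(S)\le|S|$.

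**Theorem 1 (Width determines audit size).** *In the model of Section 2, every trigger graph and every loss satisfy*

$$
\tfrac12\,w(g)\ \le\ k(g)\ \le\ w(g). \tag{3}
$$

For a full-order loss, the width is a familiar graph parameter. Refining a sweep to add one sensor at a time does not increase its width. A step then counts the earlier sensors that have an input outside the earlier set, and possibly the new sensor. The smallest maximum of the first count is the directed vertex separation number. This equals the directed pathwidth $\operatorname{dpw}(G)$, and for symmetric graphs the ordinary pathwidth (Kinnersley, 1992; Yang & Cao, 2008). Hence

$$
\operatorname{dpw}(G)\le w([d])\le\operatorname{dpw}(G)+1,
$$

with equality on the right when every sensor reads itself. Bounded audits identify full-order risks on a family of trigger graphs exactly when that family has bounded directed pathwidth.

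### 3.1 A deterministic audit

Fix a sweep of width at most $k$. Put $T_0=\emptyset$ and $T_s=W_s\cap I(W_{s-1})$. The *sweep audit* finds the largest $s$ with $T_s\subseteq M$ and recovers $W_s\setminus M$. It depends only on the mask. Write $\xi_s=(H,Y,Z_{W_s})$.

**Proposition 2 (Estimation from a sweep).** *The sweep audit recovers at most $k$ values per record. It identifies the law $p_\ell$ of $\xi_\ell$ through*

$$
\mathbb P(\xi_s\mid\xi_{s-1})=\mathbb P(\xi_s\mid\xi_{s-1},\,M\supseteq T_s). \tag{4}
$$

*Let $\widehat p_\ell$ be the empirical law of $(H,Y)$ multiplied by the empirical conditionals in* (4), *chosen arbitrarily in empty cells. If $\xi_\ell$ has $\mathsf N$ possible values, then $n$ records give*

$$
\mathbb E\|\widehat p_\ell-p_\ell\|_1\le(1+2\ell/\delta)\sqrt{\mathsf N/n}.
$$

*For a fixed model and a loss that is a function of $\xi_\ell$, the plug-in risk satisfies $\sqrt n(\widehat R-R)\Rightarrow\mathcal N(0,v)$, where $v\le\operatorname{Var}(g)/\delta$.*

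The audit turns the retained data into a monotone missing-at-random sample (Appendix B). Randomizing over one sweep for each interaction proves the upper bound in (3). A sweep of $[d]$ serves all losses at once, so the deployment policy can then be specified after auditing.

### 3.2 What smaller audits leave unresolved

**Theorem 3 (Indistinguishable parity laws).** *Suppose $2k<w(S)$ and $0<\eta<1$. There are finite alphabets and two $k$-equivalent models, both satisfying overlap, in which $X$ has the laws*

$$
2^{-d}\{1+\eta\chi_S(x)\}\qquad\text{and}\qquad 2^{-d}\{1-\eta\chi_S(x)\}.
$$

*In both models, $(H,Y)$ can be fixed at any prescribed value $(h,y)$.*

The two risks differ by $2\eta|\alpha_{h,y,S}|$, which proves the lower bound in (3).

The proof treats the parity as a secret. It is distributed among the readings so that every set of width greater than $2k$ can reconstruct it. A group of triggers whose inputs reconstruct the secret can offset a change in its mean by changing its propensity.

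The difficult groups are those that cannot reconstruct the secret, although an audit of their records can. We give each remaining group an auxiliary label with which to correct its propensity. These labels leak information to other groups, which need corrections of their own. Appendix D gives one explicit joint law that makes all the corrections simultaneously.

**Proposition 4 (Both constants are attained).** *If every sensor reads every value, then $k(g)=w(g)$, and both equal the largest interaction order. For every $b\ge1$, there is also a graph on $3b$ sensors on which each full-order loss has $w(g)=2b$ and $k(g)=b$.*

The first case recovers the order requirement of Anonymous (2027). The second shows that sweeps are not the only route to identification.

## 4 IDENTIFICATION UNDER FULL SUPPORT

A model has *full support* if every value of $Z$ has positive probability given each positive-mass $(h,y)$. Let $k_+(G)$ be the least audit size that identifies the law of $(H,Y,Z)$ among such models, for all finite alphabets.

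For $j\in K\subseteq[d]$, let $\lambda(j,K)$ be the largest number of vertex-disjoint directed paths in $G$ that start at readers of $j$ and end in $K$. A path may consist of one vertex. Define

$$
\kappa(G)=\max_{K\ne\emptyset}\ \min_{j\in K}\lambda(j,K).
$$

This is a directed version of $\infty$-admissibility (see Dvořák, 2012). It is at most the largest number of readers of any sensor.

**Theorem 5 (Full-support audit size).** *Every trigger graph satisfies*

$$
\tfrac12\,\kappa(G)\le k_+(G)\le\kappa(G).
$$

*Both constants are attained, and $\kappa(G)$ is computable in polynomial time.*

Under full support, the likelihood ratio of two candidate laws depends on a unique minimal set of readings. Auditing a small separator removes a reading from that set. The lower bound reuses the construction behind Theorem 3. The resulting saving need not carry over to estimation.

**Proposition 6 (Identification without uniform estimation).** *If $2k<w(g)$, there are finite alphabets and constants $\delta,\Delta>0$ such that, for every $n$, every $k$-audit design, and every estimator,*

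$$
\sup\ \mathbb P\bigl(|\widehat R-R|\ge\Delta\bigr)\ge\tfrac12 . \tag{5}
$$

*The supremum is over full-support models with overlap at least $\delta$.*

*Moreover, for all large $d$, there are a graph with $k_+(G)$ bounded by an absolute constant and a loss in $[0,1]$ for which* (5) *holds with binary readings, every $k\le d/25$, $\Delta=1/4$, and some $\delta>0$ depending on $d$.*

## 5 SENSOR LAYOUTS

Expansion closes the factor of two for several common layouts.

**Proposition 7 (An expansion bound).** *Suppose $1\le s\le d-k$ and $|\Gamma(T)|\ge s+k$ whenever $|T|=s$. Then $k(g)>k$ for every full-order loss.*

Table 1: Audit sizes when each trigger reads its own value and the listed values, with $D_i=\emptyset$. Appendix F verifies the entries.

| Other values read | $k(g)$ for a full-order loss | $k_+(G)$ |
|---|---|---|
| All earlier sensors in a fixed order | $1$ | $1$ |
| Sensors within distance $b<d$ on a line | $b+1$ | $\le b+1$ |
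| Neighbors in a complete binary tree | $\Theta(\log d)$ | $\le2$ |
| Neighbors in a $b\times b$ grid, $b\ge2$ | $b+1$ | $\le5$ |
| Neighbors in a bounded-degree expander | $\Theta(d)$ | $O(1)$ |
| All sensors | $d$ | $d$ |

These audits need not identify the historical mechanism. On the nearest-neighbor line, two values identify every risk, whereas identifying the mechanism requires at least $d/2$ (Appendix F).

## 6 DISCUSSION

Knowledge of trigger inputs changes the relevant measure of a loss from interaction order to interaction width. A trigger may have many inputs and still be cheap to audit, as in a time-ordered system. A system with few inputs per trigger may be expensive, as on an expander.

The results leave a factor of two undetermined for a general individual graph. Proposition 4 shows that $w(g)$ alone cannot remove it. The general counterexamples use large alphabets and small, positive complete-record probabilities. Smaller audits may suffice for a prescribed alphabet or a strong overlap condition. The finite-sample bound in Proposition 2 also depends on the number of states, although the asymptotic variance bound does not.

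The lower bounds concern a cap on each record. A constraint on expected cost alone would permit occasional full audits. They also use the shared noise in (1). With independent trigger noises and $D_i=\emptyset$, one audited value suffices on any graph. In that case $r_{\{i\}}=r_{[d]}/r_{[d]\setminus\{i\}}$ is a ratio of two identified probabilities, and $r_{[d]}=\prod_i r_{\{i\}}$.

## A RELATION OF THE RESULTS TO EARLIER WORK

**Sufficiency.** Equation (4) is an ordered factorization of the kind used by Mohan et al. (2013), with audits supplying the coordinates on which selection is not ignorable. The time-ordered case is close to the non-future-dependent dropout model of Kenward et al. (2003), in which the first missing value has a special role. The influence function in Appendix B is the standard one for monotone missingness (Robins et al., 1994).

**Necessity.** The parity family appears in Anonymous (2027), where the mask may depend on the whole record. Graphical obstructions such as extended self-censoring and criss-cross structures (arXiv:2612.11242) concern unaudited data. Theorem 3 must respect every trigger's input set and defeat every audit of the allowed size.

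**Borrowed techniques.** Lemma 9 adapts the submodular uncrossing argument from graph searching (Bienstock & Seymour, 1991; Barát, 2006). Lemma 10 is related to the dimension theorem for latent-variable models of Evans (2018), and is proved directly. The sharing schemes are those of Benaloh & Leichter (1988) and Massey (1993).

**What is new.** The new results are the two factor-two characterizations, their sharpness, and the separation between them. The main new tool is the label distribution (10). For symmetric graphs with loops, secret sharing with the two simple choices after Lemma 11 gives only the *inspection number* as a lower bound. That number can equal three on graphs of arbitrarily large pathwidth (Bernshteyn & Lee, 2021). The labels close this unbounded gap.

## B AUDITED DISTRIBUTIONS AND THE SWEEP ESTIMATOR

**Proof of Proposition 2.** The sets $T_s$ increase with $s$. If $s$ is the selected index, then $W_s\setminus M\subseteq W_s\setminus I(W_{s-1})$, so the cap holds. Whenever $M\supseteq T_s$, the selected index is at least $s$, and $\xi_s$ is observed. Since $\Gamma(T_s)\subseteq W_{s-1}$, the propensity $r_{T_s}\ge\delta$ is a function of $\xi_{s-1}$. It cancels in Bayes' formula, proving (4).

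Let $p_s$ be the law of $\xi_s$ and let $K_s$ be the kernel in (4). Let $\nu_s$ be the subprobability law of $\xi_s$ on the event $M\supseteq T_s$. A value $c$ of $\xi_{s-1}$ has $\nu_s$-mass at least $\delta p_{s-1}(c)$. The triangle inequality gives, also in empty cells,

$$
\delta\,p_{s-1}(c)\,\|\widehat K_s(\cdot\mid c)-K_s(\cdot\mid c)\|_1\le2\|\widehat\nu_s(c,\cdot)-\nu_s(c,\cdot)\|_1 .
$$

Markov kernels contract $\ell_1$ distance, so

$$
\|\widehat p_s-p_s\|_1\le\|\widehat p_{s-1}-p_{s-1}\|_1+(2/\delta)\|\widehat\nu_s-\nu_s\|_1 .
$$

By Cauchy–Schwarz, $\widehat p_0$ and each $\widehat\nu_s$ have expected error at most $\sqrt{\mathsf N/n}$. Summing proves the finite-sample bound.

Put $g_s=\mathbb E[g\mid\xi_s]$. The delta method on the positive-probability cells gives the influence function

$$
g_0-R+\sum_{s=1}^{\ell}\frac{\mathbf 1\{M\supseteq T_s\}}{r_{T_s}}(g_s-g_{s-1}).
$$

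For $s<t$, the product of the two weights has conditional mean $1/r_{T_s}$ given $(H,Y,Z)$. Also $\mathbb E[g_t-g_{t-1}\mid\xi_{t-1}]=0$. The terms are therefore uncorrelated, and

$$
v=\operatorname{Var}(g_0)+\sum_s\mathbb E\frac{(g_s-g_{s-1})^2}{r_{T_s}}\le\frac{\operatorname{Var}(g)}{\delta}.\qquad\square
$$

From now on we condition on $(H,Y)$ and suppress it. We write $p$ for the law of $Z$ and $p_V$ for its marginal on $V$.

**Lemma 8 (Equivalent models).** *Models $(p,r)$ and $(p',r')$ are $k$-equivalent if and only if $p\,r_T$ and $p'r'_T$ have the same marginal on $T\cup A$, for all $T$ and all $|A|\le k$.*

*Proof.* That marginal is $\mathbb P(M\supseteq T,\ Z_{T\cup A}=\cdot)$. It is a sum, over $m\supseteq T$, of marginals of (2). Conversely,

$$
\mathbf 1\{M=m\}=\sum_{T\supseteq m}(-1)^{|T\setminus m|}\mathbf 1\{M\supseteq T\}
$$

expresses (2) through the stated marginals. $\square$

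## C CLOSED FAMILIES AND REALIZABLE PROPENSITIES

### C.1 A closure property of width

A family $\mathcal K$ of subsets of $[d]$ is *$t$-closed* if it contains $\emptyset$, is closed under taking subsets, and satisfies

$$
\Gamma(T)\in\mathcal K,\quad \Gamma(T)\subseteq T\cup E,\quad |E|\le t\quad\Longrightarrow\quad T\cup E\in\mathcal K. \tag{6}
$$

**Lemma 9 (Closure).** *The family $\{S:w(S)\le t\}$ is $t$-closed.*

*Proof.* Only (6) needs proof. Put $c(W,W')=|W'\setminus I(W)|$ and $\beta(W)=c(W,W)$. If $W\subseteq W'$, then $c(W,W')\ge\beta(W')$.

We have $I(W\cap F)=I(W)\cap I(F)$ and $I(W\cup F)\supseteq I(W)\cup I(F)$. Count each sensor according to whether it lies in both, one, or neither of $I(W)$ and $I(F)$. This gives

$$
c(W\cap F,W'\cap F)+c(W\cup F,W'\cup F)\le c(W,W')+\beta(F). \tag{7}
$$

Assume the left side of (6), and put $C=\Gamma(T)$ and $D=T\cup E$. Then $C\subseteq D$. Since $T\subseteq I(C)$, we also have $c(C,D)\le t$. Take a sweep $(W_s)$ of $C$ with width at most $t$. Choose $F$ to minimize $\beta(F)$ subject to $C\subseteq F\subseteq W_\ell$.

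Apply (7) to $(W_{s-1},W_s)$. Its second term is at least $\beta(W_s\cup F)\ge\beta(F)$. Hence $c(W_{s-1}\cap F,W_s\cap F)\le t$.

Apply (7) to $(C,D)$. Its first term is at least $\beta(D\cap F)\ge\beta(F)$. Hence $c(F,D\cup F)\le t$.

After repetitions are removed, the chain $W_0\cap F,\dots,W_\ell\cap F=F,\ D\cup F$ is a sweep of $D$ with width at most $t$. $\square$

### C.2 Realizing propensities by shared noise

**Lemma 10 (Realization).** *For each $T$, let $\psi_T^+$ and $\psi_T^-$ be strictly positive functions of $z_{\Gamma(T)}$, with $\psi_\emptyset^\pm=1$. There are constants $c_T>0$ and two mechanisms of the form* (1) *with $r_T^\pm=c_T\psi_T^\pm$ for all $T$. Both satisfy overlap.*

*Proof.* Rank the subsets by $\operatorname{rk}(T)=\sum_{i\in T}2^i$. For each nonempty $T$ and each value $v$ of $z_{\Gamma(T)}$, define a deterministic rule $(T,v)$ as follows. Sensors outside $\operatorname{an}(T)$ are off. A sensor $i\in\operatorname{an}(T)$ sets $M_i=\mathbf 1\{i\in T\}$ if

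$$
z_{N_i}=v_{N_i}\quad\text{and}\quad M_j=\mathbf 1\{j\in T\}\ \text{ for all }j\in D_i.
$$

Otherwise it *deviates* and takes the opposite value. This rule has the form (1).

If $z_{\Gamma(T)}=v$, the mask is $T$. Otherwise some sensor deviates. Every sensor in $\operatorname{an}(T)\setminus T$ belongs to $D_i$ for a later $i\in\operatorname{an}(T)$, so its deviation causes a later one. The last deviating sensor therefore lies in $T$, and $\operatorname{rk}(M)<\operatorname{rk}(T)$.

Let $U$ select rule $(T,v)$ with probability $q_T(v)$, and turn all sensors off with the remaining probability. Since $M\supseteq T$ implies $\operatorname{rk}(M)\ge\operatorname{rk}(T)$, every nonempty $T$ has

$$
r_T(z)=q_T(z_{\Gamma(T)})+\sum_{\operatorname{rk}(T')>\operatorname{rk}(T)}\ \sum_{v'}q_{T'}(v')\,\mathbf 1\{\text{rule }(T',v')\text{ gives }M\supseteq T\text{ at }z\}.
$$

Each indicator depends only on $z_{\Gamma(T)}$. We can thus solve $r_T=\tau^{\operatorname{rk}(T)}\psi_T^\pm$ in decreasing order of rank. By induction, the solution is

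$$
q_T^\pm=\tau^{\operatorname{rk}(T)}\{\psi_T^\pm+O(\tau)\}.
$$

For small $\tau>0$ and both signs, these finitely many numbers are positive and sum to less than one. Overlap follows from $r^\pm_{[d]}>0$. $\square$

**Lemma 11 (Two-point criterion).** *Let $\mu$ be a law of $Z$, let $\theta=\theta(Z)\in\{-1,1\}$, and let $0<\eta<1$. Suppose each $T$ has functions $a_T,u_T$ of $z_{\Gamma(T)}$ with $\eta|u_T|<a_T$, where $a_\emptyset=1$ and $u_\emptyset=0$, such that*

$$
\mathbb E_\mu[\theta a_T-u_T\mid Z_{T\cup A}]=0\qquad\text{whenever }|A|\le k. \tag{8}
$$

*Then $p^\pm=(1\pm\eta\theta)\mu$ are the data laws of two $k$-equivalent models.*

*Proof.* Taking $T=\emptyset$ gives $\mathbb E_\mu\theta=0$, so $p^\pm$ are probability laws. Apply Lemma 10 with $\psi_T^\pm=a_T\mp\eta u_T$. Then

$$
p^+r_T^+-p^-r_T^-=2\eta c_T(\theta a_T-u_T)\,\mu .
$$

Equation (8) and Lemma 8 complete the proof. $\square$

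For a uniform sign $\theta$, two simple choices satisfy (8):

- **(i)** If $\theta$ is almost surely a sign-valued function of $Z_{\Gamma(T)}$, take $a_T=1$ and let $u_T$ be that function.
- **(ii)** If $\theta$ is independent of $Z_{T\cup A}$ for each $|A|\le k$, take $a_T=1$ and $u_T=0$.

## D THE INDISTINGUISHABLE PAIR

**Proposition 12 (Construction from a closed family).** *Let $\mathcal K$ be $2k$-closed, let $S\notin\mathcal K$, and let $0<\eta<1$. There are two $k$-equivalent models on finite alphabets in which $X$ has the laws $2^{-d}(1\pm\eta\chi_S)$. If $S$ is the only minimal set outside $\mathcal K$, both models have full support.*

Theorem 3 follows from Lemma 9 by taking $\mathcal K=\{W:w(W)\le2k\}$. The rest of this appendix proves Proposition 12.

### D.1 Active collections

Call $T$ *small* if $|\Gamma(T)\setminus T|\le k$, and *large* otherwise. Let

$$
\mathcal J=\{J\subseteq[d]:\Gamma(J)\in\mathcal K,\ \Gamma(J)\ne\emptyset\}.
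$$

For $Q\subseteq\mathcal J$, write $\Gamma(Q)=\bigcup_{J\in Q}\Gamma(J)$. Call $Q$ *active* if it has a witness $(J,A')$ satisfying

$$
J\in Q,\qquad|A'|\le k,\qquad J\cup A'\notin\mathcal K,\qquad\Gamma(Q\setminus\{J\})\subseteq J\cup A'.
$$

**Lemma 13 (Small sets and active collections).** *Let $Q$ be active, and let $T$ be small with $\Gamma(T)\in\mathcal K$. Suppose $|A|\le k$ and $\Gamma(Q\setminus\{T\})\subseteq T\cup A$. Then $T\notin Q$ and $\Gamma(T)\not\subseteq T\cup A$.*

*Proof.* Applying (6) with $E=(\Gamma(T)\setminus T)\cup B$ gives

$$
T\cup\Gamma(T)\cup B\in\mathcal K\qquad\text{whenever }|B|\le k. \tag{9}
$$

Let $(J,A')$ be a witness for $Q$. Equation (9) with $B=A'$ shows that $J\ne T$. Hence $\Gamma(J)\subseteq T\cup A$. Equation (9) with $B=A$ now gives $\Gamma(T\cup J)\in\mathcal K$.

If $T\in Q$, the witness property gives $\Gamma(T)\subseteq J\cup A'$. Thus, if either conclusion fails,

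$$
\Gamma(T\cup J)\subseteq(T\cup J)\cup(A\cup A').
$$

By (6), the right side belongs to $\mathcal K$. It contains $J\cup A'$, a contradiction. $\square$

### D.2 The secret and the labels

Let $\theta$ be a uniform sign. We define labels $L_J\in\{-1,0,1\}$ for $J\in\mathcal J$. Write $\mathbf e_l$ for the point mass at $l$. For $|t|<1$ and $\gamma\ge0$, introduce the signed measures

$$
\omega_t=\frac{1+t}{2}\mathbf e_1+\frac{1-t}{2}\mathbf e_{-1}-\mathbf e_0,\qquad\omega_*=\mathbf e_0-\gamma\,\omega_0 .
$$

Their integrals against three functions of $l$ are as follows.

| Measure | $1$ | $\gamma+l^2$ | $l$ |
|---|---|---|---|
| $\omega_t$ | $0$ | $1$ | $t$ |
| $\omega_*$ | $1$ | $0$ | $0$ |

Put $t_{Q,J}=\eta$ if $Q$ is active and $J$ is large, and $t_{Q,J}=0$ otherwise. Given $\theta$, the labels have the law

$$
\nu_\theta=\sum_{Q\subseteq\mathcal J}\epsilon^{|Q|}\ \bigotimes_{J\in Q}\omega_{\theta t_{Q,J}}\ \otimes\bigotimes_{J\in\mathcal J\setminus Q}\omega_* . \tag{10}
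$$

We choose $\epsilon$ and $\gamma$ to make this a strictly positive probability law. Its total mass is one, because only $Q=\emptyset$ contributes to that mass.

First set $\gamma=0$, and consider a configuration whose nonzero labels are indexed by $Q_0$. Only terms with $Q\supseteq Q_0$ contribute to its mass. The term $Q_0$ contributes at least $\{\epsilon(1-\eta)/2\}^{|Q_0|}$, and the others contribute $O(\epsilon^{|Q_0|+1})$. Fix $\epsilon>0$ small enough that all masses are positive for both values of $\theta$. By continuity they remain positive for some $\gamma>0$, which we now fix.

### D.3 The readings

To *share* an element of a finite abelian group on a nonempty set of sensors, give those sensors uniform group elements conditioned to combine to that element. The shares held by any proper subset are uniform, whatever element is shared. Perform the following sharings independently, given $(\theta,L)$.

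1. Share $\theta$ multiplicatively on $S$, and call the shares $X_i$. For $i\notin S$, let $X_i$ be an independent uniform sign.
2. Share $\theta$ on every minimal set outside $\mathcal K$ other than $S$.
3. Share each $L_J$ on $\Gamma(J)$, using addition modulo three.

The reading $Z_i$ consists of $X_i$ and all other shares held by sensor $i$. Let $\mu$ be the law of $Z$.

Under $\mu$, the vector $X$ is uniform and $\theta=\chi_S(X)$. Therefore $(1\pm\eta\theta)\mu$ has the required feature law. If step 2 is empty, each variable is shared only once. Every tuple of readings then has positive probability, because (10) is strictly positive.

Given $(\theta,L)$, the law of $Z_V$ depends on $L_J$ only if $\Gamma(J)\subseteq V$. It depends on $\theta$ only if $V\notin\mathcal K$. Call these variables *visible from $V$*.

### D.4 Verification

If $\Gamma(T)\notin\mathcal K$, then $\Gamma(T)$ contains a set on which $\theta$ was shared, and choice (i) applies. If $\Gamma(T)=\emptyset$, put $a_T=1$ and $u_T=0$. For $T\in\mathcal J$, put

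$$
a_T=\gamma+L_T^2,\qquad u_T=\begin{cases}L_T/\eta,&T\text{ large},\\0,&T\text{ small}.\end{cases}
$$

These are functions of $Z_{\Gamma(T)}$, and $\eta|u_T|<a_T$.

Fix $T$ with $\Gamma(T)\in\mathcal K$, and let $V=T\cup A$ with $|A|\le k$. To prove (8), it suffices to show that

$$
\mathbb E[(\theta a_T-u_T)\varphi]=0
$$

for every function $\varphi$ of the variables visible from $V$. We show that each term $Q$ of (10) contributes zero.

If some $J\in Q\setminus\{T\}$ has $\Gamma(J)\not\subseteq V$, the integrand does not involve $L_J$. Integrating that label gives zero, since $\omega_t$ has mass zero. We may therefore assume $\Gamma(Q\setminus\{T\})\subseteq V$.

*Case 1: $\Gamma(T)\subseteq V$.* Then $T$ is small, so $u_T=0$. By (6), $V\in\mathcal K$, so $\varphi$ does not involve $\theta$. By Lemma 13, $Q$ is inactive, so its term in (10) does not involve $\theta$ either. Averaging $\theta a_T\varphi$ over $\theta$ gives zero.

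*Case 2: $\Gamma(T)\not\subseteq V$ and $T\notin Q$.* Here $T\in\mathcal J$, and $\varphi$ does not involve $L_T$. Integrating that label gives $\omega_*(\theta a_T-u_T)=0$.

*Case 3: $\Gamma(T)\not\subseteq V$ and $T\in Q$.* Integrating $L_T$ gives the factor $\theta(1-t_{Q,T}/\eta)$. If $Q$ is active, Lemma 13 shows that $T$ is large, and the factor vanishes. If $Q$ is inactive, then $V\in\mathcal K$, since otherwise $(T,A)$ would be a witness. Neither $\varphi$ nor the remaining measures then involve $\theta$, and averaging over $\theta$ gives zero.

Thus (8) holds for every $T$. Lemma 11 proves Proposition 12. $\square$

## E FULL SUPPORT AND UNIFORM ESTIMATION

**Proof of Theorem 5.** We first show that $\lambda(j,K)\le t$ if and only if there are sets $T,E$ with

$$
|E|\le t,\qquad K\cup\Gamma(T)\subseteq T\cup E,\qquad j\notin\Gamma(T). \tag{11}
$$

By Menger's theorem, $\lambda(j,K)\le t$ exactly when some set $E$ of at most $t$ vertices meets every path from a reader of $j$ to $K$. Given such an $E$, let $T$ consist of the vertices that have a path to $K$ avoiding $E$. Then (11) holds. Conversely, assume (11). Tracing backward along a path to $K$ that avoids $E$ shows that all its vertices lie in $T$. No reader of $j$ lies in $T$, so $E$ meets every path in question.

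*Upper bound.* Let $k\ge\kappa(G)$, and suppose two full-support models are $k$-equivalent with $p\ne p'$. The ratio $\rho=p'/p$ is a nonconstant function on a product space. Let $K\ne\emptyset$ be the set of coordinates on which it depends. Some $j\in K$ has $\lambda(j,K)\le k$. Take $T,E$ from (11) with $t=k$, and put $V=T\cup E$.

Because $\Gamma(T)\subseteq V$, Lemma 8 gives $p_Vr_T=p'_Vr'_T$. Because $K\subseteq V$, we have $p'_V=\rho\,p_V$. Thus $\rho=r_T/r'_T$, which does not depend on $z_j$. This contradicts $j\in K$.

*Lower bound.* If $2k<\kappa(G)$, choose a nonempty $K$ with $\lambda(j,K)>2k$ for all $j\in K$. The family $\{W:K\not\subseteq W\}$ is $2k$-closed, since a violation of (6) would give (11) for some $j\in K$. Its only minimal nonmember is $K$. Proposition 12 supplies $k$-equivalent full-support models with different data laws.

*Computation.* Start with $K=[d]$ and repeatedly delete a vertex $j$ that minimizes $\lambda(j,K)$. Each evaluation is a maximum-flow problem, and each minimum is at most $\kappa(G)$. Let $K_*$ attain the maximum defining $\kappa(G)$. When its first member $j$ is deleted, $K\supseteq K_*$, so $\lambda(j,K)\ge\lambda(j,K_*)\ge\kappa(G)$. The largest minimum encountered is therefore $\kappa(G)$. Sharpness is proved in Appendix F. $\square$

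**Proof of Proposition 6.** Take two $k$-equivalent models whose risks differ by at least $3\Delta>0$, as supplied by Theorem 3. Let $\delta$ be a common overlap constant. Keep the mechanisms, and mix each data law with the uniform law using weight $0<\tau<1/3$.

The new models have full support, and their risks differ by more than $2\Delta$. Their $n$-record transcripts have total variation distance at most $2n\tau$. The two error probabilities of any estimator therefore sum to at least $1-2n\tau$. Letting $\tau\downarrow0$ proves (5).

For the binary statement, use a graph of bounded degree in which any two disjoint sets of size at least $d/25$ are joined by an edge. Such graphs exist for all large $d$, by the expander mixing lemma applied to random regular graphs of sufficiently large constant degree (see Hoory et al., 2006). Let each sensor read itself and its neighbors. Theorem 5 bounds $k_+(G)$ by the degree plus one.

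Take a binary linear code of length $d+1$ whose distance and dual distance both exceed $d/10$. For large $d$, a random subspace of dimension $\lfloor(d+1)/2\rfloor$ has this property with positive probability, by a union bound. The bound applies because the binary entropy of $0.1$ is less than $1/2$. Write a uniform codeword in sign notation as $(\theta,X)$, and set $Z=X$.

If $|T|\ge d/25$, then $\Gamma(T)$ omits fewer than $d/25$ sensors. The distance bound shows that $X_{\Gamma(T)}$ determines $\theta$, so choice (i) applies. If $|T|<d/25$ and $|A|\le d/25$, then $|T\cup A|+1\le d/10$ for $d\ge50$. The dual distance bound makes $\theta$ and $X_{T\cup A}$ independent and uniform, so choice (ii) applies.

By linearity, $\theta=\chi_S(X)$ on the code for some $S$. Lemma 11 with $\eta=3/4$ gives equivalent models whose risks for $g=(1+\chi_S)/2$ differ by $3/4$. The first part of the proof applies with $\Delta=1/4$. $\square$

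## F SHARPNESS AND EXAMPLES

**Proof of Proposition 4 and of sharpness in Theorem 5.** Suppose every sensor reads every value. Then $I(W)=\emptyset$ for $W\ne[d]$, so $w(S)=|S|$. For $k<|S|$, take $Z=X$ uniform and $\theta=\chi_S(X)$. Choice (i) applies to nonempty $T$, and choice (ii) applies to $T=\emptyset$. Hence $k(g)=w(g)$. These laws have full support, so taking $S=[d]$ also gives $k_+(G)=\kappa(G)=d$.

For the other constant, take three blocks $B_1,B_2,B_3$ of size $b$, with all $D_i$ empty. Sensors in $B_1$ read exactly $B_2$. All other sensors read exactly $B_1\cup B_3$.

In a sweep of $[d]$, let $W_s$ be the first set containing $B_1\cup B_3$. Then $I(W_{s-1})\subseteq B_1$, so step $s$ counts all of $B_3$. If $B_2\subseteq W_{s-1}$, it also counts $B_2$. Otherwise $I(W_{s-1})=\emptyset$, and it counts $B_1$. Thus $w([d])\ge2b$.

For $K=B_1\cup B_3$, the single vertices of $B_3$ and a matching from $B_2$ to $B_1$ give $\lambda(j,K)\ge2b$ for every $j\in K$. Thus $\kappa(G)\ge2b$.

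Now let two models be $b$-equivalent, and apply Lemma 8 as follows.

1. The choice $T=B_2\cup B_3$, $A=B_1$ gives $p'=\rho\,p$, where $\rho=r_T/r'_T$ is a function of $z_{B_1\cup B_3}$.
2. The choices $T=\emptyset$ and $T=B_1$, both with $A=B_2$, give $p_{B_2}=p'_{B_2}$ and $p_{B_2}r_{B_1}=p'_{B_2}r'_{B_1}$. Hence $r_{B_1}=r'_{B_1}$ almost surely.
3. The choice $T=B_1$, $A=B_3$ then gives $\sum_{z_{B_2}}p\,r_{B_1}=\rho\sum_{z_{B_2}}p\,r_{B_1}$.

By overlap, $\rho=1$ almost surely. Audits of size $b$ therefore identify the data law. The lower bounds in Theorems 1 and 5 now force $w(g)=\kappa(G)=2b$ and $k(g)=k_+(G)=b$. $\square$

**Proof of Proposition 7.** Share a uniform sign $\theta$ on $[d]$ through the features $X_i$. Share it again, independently, on every set of size $s+k$. If $|T|\ge s$, choice (i) applies. If $|T|<s$, then $|T\cup A|<s+k$, and choice (ii) applies. Lemma 11 gives equivalent models with feature laws $2^{-d}(1\pm\eta\chi_{[d]})$. Their risks differ when $(H,Y)$ is fixed at a value with $\alpha_{h,y,[d]}\ne0$. $\square$

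**Entries of Table 1.** Proposition 2 gives $k_+(G)\le w([d])$ throughout.

- *Time order.* The natural sweep has width one. Loops give $w([d])\ge1$ and $\kappa(G)\ge1$, so both audit sizes equal one.
- *Line.* The natural sweep has width at most $b+1$. Proposition 7 applies with $s=1$ and $k=b$.
- *Tree.* Complete binary trees have pathwidth $\Theta(\log d)$ (see Ellis et al., 1994). For any nonempty $K$, let $j$ be a deepest member. Then $j$ and its parent, if any, meet every path counted by $\lambda(j,K)$. Hence $\kappa(G)\le2$.
- *Grid.* A row-by-row sweep has width at most $b+1$. Every set of $b(b-1)/2$ vertices has at least $b$ outside neighbors (Bollobás & Leader, 1991; see also Bernshteyn & Lee, 2021, Claim 3.3.a). Proposition 7 therefore applies with $k=b$. Each sensor has at most five readers.
- *Expander.* Proposition 7 applies with $s=\lfloor d/2\rfloor$ and $k$ proportional to $d$. The number of readers is bounded.
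- *All sensors.* This case was proved with Proposition 4.

**The mechanism can remain unidentified.** On the nearest-neighbor line with $d\ge2$, let $T$ be the even sensors and $O$ the odd sensors, so that $O\subseteq\Gamma(T)$. Take $Z=X$ uniform. Apply Lemma 10 with $\psi_T^\pm=1\pm\chi_O/2$ and all other functions equal to one. The two mechanisms differ, but Lemma 8 shows that the models are $k$-equivalent whenever $k<|O|=\lceil d/2\rceil$.
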